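\documentclass[a4paper,11pt]{article}
\usepackage[margin=26mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}[equation]{Theorem}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{lem}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{exam}[equation]{Example}
\newtheorem{alg}[equation]{Algorithm}
\newenvironment{pf}[1]{\par\medskip\noindent{\sc Proof}#1.\ }{\hspace*{\fill}$\diamondsuit$\par\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ep}{\varepsilon}
\newcommand{\si}{\sigma}
\newcommand{\pa}{\partial}
\newcommand{\ii}{\mathrm i}
\newcommand{\sk}[2]{\langle #1,#2\rangle}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\conv}{\operatorname{conv}}
\allowdisplaybreaks

\title{The convergence threshold of a nonsmooth descent algorithm\\ on semialgebraic functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

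\begin{document}
\maketitle

\begin{abstract}
The descent algorithm of Mankau \& Schuricht reduces its radius $\ep$ when it finds an averaged gradient shorter than a tolerance $T_1(\ep)$. Its accumulation points are known to be critical. For the Euclidean norm and locally Lipschitz semialgebraic functions we show that every bounded run converges if $\int_0^1 t\,T_1(t)^{-2}\,dt<\infty$, although its length may be infinite. The condition is sharp. If it fails, then with geometrically decreasing radii and suitable admissible step sizes there is a bounded nonconvergent run in $\R^3$. For the standard version of the algorithm, in which $T_1$ is linear, we construct a function on $\R^4$ and an open set of initial points from which no run converges, whatever line search is used.
\end{abstract}

\section{Introduction}

We study the iteration points of the descent algorithm of Mankau \& Schuricht \cite{MS} for a locally Lipschitz function $f:\R^n\to\R$. The algorithm looks for a short vector $a$ in the convex hull of the gradients of $f$ on a ball of radius $\ep$ (cf.\ Goldstein \cite{Go}). It moves in direction $-a$ as long as $\|a\|\ge T_1(\ep)$, and otherwise it reduces $\ep$. By \cite{MS}, all accumulation points are critical. Convergence of a bounded run is obtained there if the step sizes tend to zero and the initial sublevel set contains only finitely many critical points. We ask whether these two hypotheses can be replaced by the assumption that $f$ is semialgebraic.

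For many descent methods such a replacement is possible (cf.\ Absil, Mahony \& Andrews \cite{AMA}, Attouch, Bolte \& Svaiter \cite{ABS}). The proofs bound the length of the path by the \L ojasiewicz inequality, and they need a small subgradient at an iteration point whenever the descent is slow. A short average of gradients on a ball provides no such subgradient. For methods based on these averages, convergence has been analyzed under growth conditions that isolate the minimizer (cf.\ Davis \& Jiang \cite{DJ}, Gebken \cite{Ge}, Kong \& Lewis \cite{KL}). For the subgradient method, Lai \& Song \cite{LS} proved convergence of bounded sequences on semialgebraic functions for steps of order $1/k$. Nonconvergent sequences have been constructed in larger function classes (cf.\ Bolte \& Pauwels \cite{BP}, Daniilidis \& Drusvyatskiy \cite{DD}, R\'ios-Zertuche \cite{RZ}).

For the Euclidean norm the answer depends on the condition
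\begin{equation}\label{I}
 \int_0^1\frac{t}{T_1(t)^2}\,dt<\infty\,.
\end{equation}
If it holds, every bounded run on a semialgebraic function converges. If it fails, there is a counterexample with suitably chosen admissible step sizes. The linear tolerance used in the standard version of \cite{MS} just misses \eqref{I}. For that version we give a second counterexample, which works for every line search and for an open set of initial points.

Runs can have infinite length under \eqref{I}, so the convergence proof cannot be a length estimate. We measure a step by its scalar products with Lipschitz vector fields that are tangent to a stratification, and we show that finite total cost in this weaker sense already forces convergence. Lipschitz stratifications and projections of iteration points onto strata were used before in \cite{LS}, which is the closest work in technique. The error sum controlled by \eqref{I} is familiar from convex minimization with approximate subgradients (cf.\ Correa \& Lemar\'echal \cite{CL}). The counterexamples exploit a slow drift along the set of minimizers. A related drift, which decreases a measure of sharpness, is known for normalized gradient descent (cf.\ Arora, Li \& Panigrahi \cite{ALP}).

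Section~\ref{S2} contains the geometric tools. In Section~\ref{S31} we recall the algorithm and state the three theorems. The proofs for the convergence result follow in Section~\ref{S32}, and the two counterexamples are constructed in Section~\ref{S4}.

\medskip\noindent
{\it Notation:} $\|\cdot\|$ and $\sk{\cdot}{\cdot}$ are Euclidean, also on $\C=\R^2$. Clarke's generalized gradient is $\pa f(x)$, the convex hull of all limits of gradients at points tending to $x$ (cf.\ \cite{Cl}). The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{Gradients on balls and stratifications}\label{S2}

The gradient of $f$ on the closed ball of radius $\ep$ around $x$ is the compact set
\[
 \pa^\ep f(x):=\conv\bigcup_{\|y-x\|\le\ep}\pa f(y)\,.
\]
Steps whose radius is small compared with the remaining descent are handled by the following auxiliary lemma. Its proof is the usual curve selection argument for \L ojasiewicz inequalities (cf.\ Kurdyka \cite{Ku2}).

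\begin{lem}\label{Loj}
Let $f:\R^n\to\R$ be locally Lipschitz and semialgebraic, and let $D$ be a closed ball. There are $\lambda,c,r_*>0$ and $\vartheta\in[0,1[$ such that
\[
 \|a\|\ge c\,r^\vartheta\qquad\text{whenever}\quad x\in D,\quad r=f(x)\in\,]0,r_*[\,,\quad a\in\pa^{\lambda r}f(x)\,.
\]
\end{lem}

Let $B\subset\R^N$ be a closed ball. By a {\it stratification} $\Sigma$ of $B$ we mean a chain of closed semialgebraic sets $\emptyset\ne S^0\subset\dots\subset S^N=B$ such that $S^0$ is finite and each $S^j\setminus S^{j-1}$ is empty or a $j$-dimensional $C^1$ submanifold. The {\it strata} are the points of $S^0$ and the connected components of these manifolds. We call $\Sigma$ {\it compatible} with a set if that set is a union of strata. A vector field is {\it tangent} if at each point it is tangent to the stratum through that point.

We use two known results. The first is the existence of Lipschitz stratifications in the sense of Mostowski, expressed by Parusi\'nski's extension property (cf.\ Parusi\'nski \cite{Pa}, and Nguyen \& Valette \cite{NV} for semialgebraic strata). The second is Kurdyka's quasi-convex decomposition (cf.\ \cite{Ku1}, Kurdyka \& Parusi\'nski \cite{KP}).

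\begin{prop}\label{known}\leavevmode
\begin{enumerate}
\item[\rm(1)] Given finitely many semialgebraic subsets of $B$, there are a stratification compatible with them and a constant $C$ with the following property. If $j\ge1$ and $S^{j-1}\subset W\subset S^j$, then every tangent field on $W$ that vanishes on $S^0$ and has Lipschitz constant $\Lambda$ extends to a tangent field on $S^j$ with Lipschitz constant $C\Lambda$.
\item[\rm(2)] There is a constant $C_N$ such that every bounded semialgebraic subset of $\R^N$ is a finite union of semialgebraic sets $A$ in which any two points $X,Y$ can be joined by a curve in $A$ of length at most $C_N\|X-Y\|$.
\end{enumerate}
\end{prop}

Let $\mathcal V(\Sigma)$ be the set of tangent fields $V:B\to\R^N$ with $\|V\|\le1$ and Lipschitz constant at most $1$. For $X,Y\in B$ put
\[
 \cost(X,Y):=\sup_{V\in\mathcal V(\Sigma)}|\sk{V(X)}{Y-X}|+\|Y-X\|^2\,.
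\]
A step of length $\si$ that is normal to the stratum through its initial point costs only $\si^2$. Refining $\Sigma$ can only lower the cost. Our main tool is the following criterion.

\begin{prop}[finite cost implies convergence]\label{crit}
Let $\Sigma$ be any stratification of $B$. Every sequence $(X_k)$ in $B$ with $\sum_k\cost(X_k,X_{k+1})<\infty$ converges.
\end{prop}

\section{Convergence of the iteration points}

\subsection{Algorithm and results}\label{S31}

We recall the algorithm of \cite{MS} with the Euclidean norm in all iterations. Its data are $0<\delta<\delta'<1$, an initial point $x_0$, a radius $\ep_0>0$, and positive control functions $T_1,T_2,G$ as in \cite{MS}. In particular, $T_1$ is non-decreasing with $T_1(t)\to0$ as $t\to0$, and $T_2(t)<t$.

\begin{alg}\label{A}
Iteration $k$ starts with a radius $\ep\ge G(\|a\|,\ep_k)$, where $a\in\pa f(x_k)$.
\begin{enumerate}
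\item[(1)] Take $a'_0\in\pa f(x_k)$ and put $j=0$.
\item[(2)] If $\|a'_j\|<T_1(\ep)$, replace $\ep$ by $T_2(\ep)$ and return to (1). This is a {\it null step}.
\item[(3)] Put $h=a'_j/\|a'_j\|$. If
\begin{equation}\label{Arm}
 f(x_k-\si h)\le f(x_k)-\delta\si\|a'_j\|
\end{equation}
holds for $\si=\ep$, choose any $\si_k\ge\ep$ satisfying \eqref{Arm}. End the iteration with $x_{k+1}=x_k-\si_kh$ and $\ep_{k+1}=\ep$.
\item[(4)] Otherwise search the segment $[x_k,x_k-\ep h]$ by bisection for a subgradient $b'_j$ with $\sk{a'_j}{b'_j}\le\delta'\|a'_j\|^2$. The first candidate is taken at the {\it trial point} $x_k-\ep h$.
\item[(5)] Choose $B'_j\subset\{a'_l,b'_l\mid l\le j\}$ containing $a'_j$ and $b'_j$. Let $a'_{j+1}$ be the shortest vector in $\conv B'_j$, increase $j$ by one, and return to (2).
\end{enumerate}
\end{alg}

An infinite sequence $(x_k)$ obtained in this way is called a {\it run}. We speak of {\it geometric radii} with ratio $q\in\,]0,1[$ if $T_2(t)=qt$, $G(s,t)=t$, and iteration $k$ starts with $\ep=\ep_k$. The standard version in the computations of \cite{MS} has these $T_2$ and $G$, with
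\[
 \delta=0.3\,,\qquad\delta'=q=0.35\,,\qquad T_1(t)=t/\ep_0\,.
\]
Both choices of $B'_j$ recommended there contain $a'_0$.

\begin{theo}[convergence]\label{TA}
Let $f:\R^n\to\R$ be locally Lipschitz and semialgebraic, and let $T_1$ satisfy \eqref{I}. Then every bounded run of Algorithm~\ref{A} converges to a critical point of $f$.
\end{theo}

No weaker condition on $T_1$ gives this conclusion.

\begin{theo}[sharpness]\label{TB}
For every $q\in\,]0,1[$ there is a locally Lipschitz semialgebraic $f:\R^3\to\R$ with the following property. For all $\delta,\delta',T_1$ and all sufficiently small $\ep_0$, Algorithm~\ref{A} with geometric radii of ratio $q$ has a bounded run with $\si_k\to0$ such that
\begin{enumerate}
\item[\rm(1)] the run does not converge if \eqref{I} fails,
\item[\rm(2)] the run has infinite length if $\int_0^1dt/T_1(t)=\infty$.
\end{enumerate}
\end{theo}

\begin{exam}
For $T_1(t)=\mu t^p$, convergence of all bounded runs on all locally Lipschitz semialgebraic functions holds exactly for $p<1$. If $T_1(t)=t|\log t|^\alpha$ near zero, it holds exactly for $\alpha>\frac12$. For $\frac12<\alpha\le1$ these runs converge but can have infinite length.
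\end{exam}

In Theorem~\ref{TB} we choose the step sizes. For a linear tolerance no such choice is needed.

\begin{theo}[failure for every line search]\label{TC}
Let $0<\delta<\delta'<1$, $q\in\,]0,1[$ and $\mu,\ep_0>0$ be given. Consider Algorithm~\ref{A} with $T_1(t)=\mu t$, with geometric radii of ratio $q$, and with $a'_0\in B'_j$ for all $j$. There are a locally Lipschitz semialgebraic $f:\R^4\to\R$ and a nonempty open set $\mathcal U$ such that, for every $x_0\in\mathcal U$ and all admissible step sizes,
\begin{enumerate}
\item[\rm(1)] $\{f\le f(x_0)\}$ is compact, the algorithm produces a run, and $f(x_k)\to\min f$,
\item[\rm(2)] the projection of $x_k$ onto the first two coordinates stays in an annulus and winds around it infinitely often. In particular $(x_k)$ does not converge.
\end{enumerate}
\end{theo}

In both counterexamples, gradients are evaluated only at points near which $f$ is $C^1$, and the bisection always accepts its first candidate. The choice of subgradients therefore plays no role.

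\subsection{Proofs}\label{S32}

\begin{pf}{ of Lemma~\ref{Loj}}
Let $L>0$ be a Lipschitz constant of $f$ on a neighborhood of $D$ and put $\lambda=1/(4L)$. We may assume that $f$ takes all small positive values on $D$, since otherwise there is nothing to prove. For small $r>0$ let $\psi(r)$ be the minimum of $\|a\|$ over all $x\in D$ with $f(x)=r$ and all $a\in\pa^{\lambda r}f(x)$.

The graph of $\pa f$ is semialgebraic. By Carath\'eodory's theorem and semialgebraic choice there are semialgebraic curves $x(r)$, $y_l(r)$, $b_l(r)$, $0\le l\le n$, with
\[
 x\in D\,,\qquad f(x)=r\,,\qquad\|y_l-x\|\le\lambda r\,,\qquad b_l\in\pa f(y_l)\,,
\]
such that a convex combination of the $b_l$ has norm $\psi(r)$. For small $r$ these curves and the functions $f\circ y_l$ are $C^1$ and have Puiseux expansions. Hence $\|x'(r)\|\le Cr^{-\vartheta}$ for some $\vartheta\in[0,1[$. The expansions also give, as $r\to0$,
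\[
 \|(y_l-x)'\|\le\lambda+o(1)\,,\qquad|(f\circ y_l)'-1|\le L\lambda+o(1)\,.
\]
A locally Lipschitz semialgebraic function satisfies $(f\circ y)'=\sk b{y'}$ for all $b\in\pa f(y)$ almost everywhere along an absolutely continuous curve $y$ (cf.\ \cite[Theorem~5.8]{DDKL}). By continuity, $(f\circ y_l)'=\sk{b_l}{y_l'}$ for all small $r$. Thus
\[
 \sk{b_l}{x'}=(f\circ y_l)'-\sk{b_l}{(y_l-x)'}\ge1-2L\lambda-o(1)\ge\tfrac13\,.
\]
Taking the convex combination we get $\psi(r)\|x'(r)\|\ge\frac13$, and the claim follows.
\end{pf}

\begin{pf}{ of Proposition~\ref{crit}}
We show by induction on $j$, for all stratifications simultaneously, that a sequence of finite total cost converges if it lies in a closed semialgebraic set $K\subset B$ of dimension at most $j$. For $j=0$ this is clear, since $K$ is finite and $\|X_{k+1}-X_k\|\to0$. Let $j\ge1$.

(i) {\it Refinement.} Split $K$ into finitely many semialgebraic $C^1$ manifolds. On those of dimension $j$ let $P_X$ be the orthogonal projection onto the tangent space at $X$. Split them into finitely many semialgebraic sets on which $P_X$ varies by at most $1/(2C_N)$ in operator norm, and apply Proposition~\ref{known}(2) to these sets. If $X,Y$ lie in one of the resulting sets $A$, integration along a joining curve gives $\|(I-P_X)(Y-X)\|\le\frac12\|Y-X\|$. Hence
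\begin{equation}\label{flat}
 \|P_X(Y-X)\|\ge\tfrac12\|Y-X\|\,.
\end{equation}
Replace $\Sigma$ by a stratification from Proposition~\ref{known}(1) that is compatible with the old strata, with $K$, and with all the sets just constructed. The total cost remains finite. Replace $K$ by $K\cup S^{j-1}$. Then $K$ consists of $S^{j-1}$ and finitely many $j$-dimensional strata, and \eqref{flat} holds on each of these.

Let $M$ be one of them. The set $K'=K\setminus M$ is a closed union of strata. We will construct a sequence of finite total cost in $K'$ whose convergence implies that of $(X_k)$, unless $(X_k)$ is seen to converge directly. Removing the $j$-dimensional strata one after the other then reduces the claim to the induction hypothesis.

(ii) {\it A lower bound for the cost.} Put $d(X)=\operatorname{dist}(X,K')$. We claim that
\begin{equation}\label{key}
 d(X)\,\|Y-X\|\le C\cost(X,Y)\qquad\text{for all }X,Y\in K\,.
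\end{equation}
If $X$ or $Y$ lies in $K'$, then $d(X)\le\|Y-X\|$ and \eqref{key} is obvious. For distinct $X,Y\in M$ put
\[
 e=d(X)\,\frac{P_X(Y-X)}{\|P_X(Y-X)\|}\,.
\]
The field that vanishes on $S^{j-1}$ and equals $e$ at $X$ is tangent. It has Lipschitz constant at most $1$, because $S^{j-1}\subset K'$. By repeated use of Proposition~\ref{known}(1) it extends to $B$, and after division by a fixed constant the extension lies in $\mathcal V(\Sigma)$. Since $\sk e{Y-X}\ge\frac12d(X)\|Y-X\|$ by \eqref{flat}, we obtain \eqref{key}.

(iii) {\it Passing to a subsequence.} Let $k_0=0$, and let $k_{m+1}$ be the first $k>k_m$ with
\[
 \|X_k-X_{k_m}\|\ge\tfrac12d(X_{k_m})\,.
\]
If there is no such $k$, then $d(X_k)\ge\frac12d(X_{k_m})>0$ for all $k\ge k_m$. In this case $(X_k)$ has finite length by \eqref{key} and converges. So assume that all $k_m$ exist, and put
\[
 Y_m=X_{k_m}\,,\quad d_m=d(Y_m)\,,\quad
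 \Gamma_m=\sum_{k=k_m}^{k_{m+1}-1}\cost(X_k,X_{k+1})\,,\quad
 \Lambda_m=\sum_{k=k_m}^{k_{m+1}-1}\|X_{k+1}-X_k\|\,.
\]
For $k_m\le k<k_{m+1}$ we have $\|X_k-Y_m\|\le d_m/2$, and hence $d(X_k)\ge d_m/2$. Thus \eqref{key} gives $d_m\Lambda_m\le C\Gamma_m$. Moreover $\Lambda_m\ge d_m/2$, and the last step of the block has length at most $\sqrt{\Gamma_m}$. Therefore
\begin{equation}\label{b1}
 d_m^2+\|Y_{m+1}-Y_m\|^2\le C\Gamma_m\,.
\end{equation}
For $V\in\mathcal V(\Sigma)$ we compare $V(Y_m)$ with $V(X_k)$ in each step of the block and find
\begin{equation}\label{b2}
 |\sk{V(Y_m)}{Y_{m+1}-Y_m}|\le\Gamma_m+\tfrac12d_m\Lambda_m\le C\Gamma_m\,.
\end{equation}

(iv) {\it Projection.} Let $Z_m$ be a point of $K'$ nearest to $Y_m$. By \eqref{b1},
\[
 \|Z_{m+1}-Z_m\|^2\le C(\Gamma_m+\Gamma_{m+1})\,.
\]
The stratum through $Z_m$ lies in $K'$, so $Y_m-Z_m$ is normal to it. Hence $\sk{V(Z_m)}{Y_m-Z_m}=0$ for all $m$ and all $V\in\mathcal V(\Sigma)$. This yields the identity
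\begin{align*}
 \sk{V(Z_m)}{Z_{m+1}-Z_m}
 &=\sk{V(Y_m)}{Y_{m+1}-Y_m}+\sk{V(Z_m)-V(Y_m)}{Y_{m+1}-Y_m}\\
 &\quad+\sk{V(Z_m)-V(Z_{m+1})}{Z_{m+1}-Y_{m+1}}\,.
\end{align*}
The first term is estimated by \eqref{b2}. The other two are bounded by $d_m\|Y_{m+1}-Y_m\|$ and $d_{m+1}\|Z_{m+1}-Z_m\|$. Consequently $\cost(Z_m,Z_{m+1})\le C(\Gamma_m+\Gamma_{m+1})$, which is summable. Finally $\|X_k-Z_m\|\le\frac32d_m\to0$ for $k_m\le k<k_{m+1}$. So $(X_k)$ converges if $(Z_m)$ does.
\end{pf}

\begin{pf}{ of Theorem~\ref{TA}}
After adding a constant to $f$, the values $r_k=f(x_k)$ decrease strictly to zero. Put $\Delta_k=r_k-r_{k+1}$. Let $\rho_k=\ep_{k+1}$ and $a_k$ be the radius and the vector with which the step from $x_k$ is made. Then
\begin{equation}\label{abs}
 a_k\in\pa^{\rho_k}f(x_k)\,,\qquad\|a_k\|\ge T_1(\rho_k)\,,\qquad\rho_k\le\si_k\le\frac{\Delta_k}{\delta\|a_k\|}\,.
\end{equation}
Thus $\sum\rho_kT_1(\rho_k)<\infty$ and $\rho_k\to0$. Apply Lemma~\ref{Loj} to a closed ball $D$ containing the run. Dropping finitely many terms, we may assume $\rho_k\le1$ and $r_k<\min\{r_*,1/\lambda\}$. Let $L$ be a Lipschitz constant of $f$ on the open $2$-neighborhood $D'$ of $D$.

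Let $B\subset\R^{n+1}$ be a closed ball around the origin that contains the graph of $f$ over $D'$. Choose a stratification $\Sigma$ compatible with the parts of the graph of $f$ and of the hyperplane $\R^n\times\{0\}$ in $B$. We show that $X_k=(x_k,r_k)$ has finite total cost. Note that $\|X_{k+1}-X_k\|\le(1+L)\si_k$.

(i) Consider the indices with $\rho_k\le\lambda r_k$. By Lemma~\ref{Loj} and \eqref{abs},
\[
 \cost(X_k,X_{k+1})\le C\si_k\le C\Delta_kr_k^{-\vartheta}\le C\int_{r_{k+1}}^{r_k}r^{-\vartheta}\,dr\,.
\]
These terms have a finite sum.

(ii) Now let $\rho_k>\lambda r_k$. Write $V\in\mathcal V(\Sigma)$ as $V=(v,w)$ with scalar $w$. Since $V$ is tangent to the hyperplane, $w(x,0)=0$, and so $|w(x,f(x))|\le|f(x)|$ on $D'$. Since $V$ is tangent to the graph, $w=\sk{\nabla f(x)}v$ at $(x,f(x))$ whenever $f$ is differentiable at $x$. Passing to limits and convex combinations we get
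\[
 |\sk b{v(x,f(x))}|\le|f(x)|\qquad\text{for }x\in D',\ b\in\pa f(x)\,.
\]
The Lipschitz continuity of $f$ and $v$ now gives $|\sk{a_k}{v(X_k)}|\le r_k+C\rho_k\le C\rho_k$. Using \eqref{abs} and $\Delta_k\le r_k\le C\rho_k$, we obtain
\[
 \cost(X_k,X_{k+1})\le C\frac{\si_k\rho_k}{\|a_k\|}+\Delta_k+C\si_k^2
 \le\Delta_k+C\Delta_k\frac{\rho_k}{T_1(\rho_k)^2}
 \le\Delta_k+C\int_{r_{k+1}}^{r_k}\Psi(\lambda r)\,dr\,,
\]
where $\Psi(r)=\sup_{r\le t\le1}t/T_1(t)^2$. Since $T_1$ is monotone, $\Psi(r)$ is at most the sum of $2^{1-l}/T_1(2^{-l})^2$ over all $l\ge1$ with $2^{1-l}\ge r$. Hence
\[
 \int_0^1\Psi(r)\,dr\le\sum_{l\ge1}\frac{4^{1-l}}{T_1(2^{-l})^2}\le C\int_0^1\frac t{T_1(t)^2}\,dt<\infty\,.
\]
So the total cost is finite, and the run converges by Proposition~\ref{crit}. Its limit is critical by the theorem on accumulation points in \cite{MS}.
\end{pf}

\section{Counterexamples}\label{S4}

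\subsection{A zigzag function}

In the first example the run crosses a valley about $1/\tau$ times at radius $\ep$, where $\tau$ is comparable to $\max\{\ep,T_1(\ep)\}$. Each round trip moves it along the valley by about $\ep^2/\tau$, in a direction that we can choose.

\begin{pf}{ of Theorem~\ref{TB}}
Take compactly supported, piecewise polynomial $C^1$ functions $\varphi,\chi:\R\to\R$ with the following values.
\[
\begin{array}{c|ccc}
 s&[-\frac52,-2]&[-\frac12,0]&[2,\frac3q]\\[2pt]\hline
 \varphi'(s)&s+2&s&s-2\\
 \chi(s)&-1&1&0
\end{array}
\]
Put $g(\xi,s)=1+\beta\big(\varphi(s)+\xi\chi(s)\big)$ and
\[
 f(\xi,y,z)=\begin{cases}z&\text{if }z\ge0\,,\\ |z|\,g(\xi,y/|z|)&\text{if }z<0\,.\end{cases}
\]
This function is continuous and semialgebraic. It is $C^1$ for $z\ne0$ with a gradient that is bounded on bounded sets, so it is locally Lipschitz. Below, $C$ depends only on $q$, and $\beta>0$ is a small number depending only on $q$. In particular we require that $g$ and $\kappa:=g-s\,\pa_sg$ lie in $[\frac12,2]$ for $|\xi|\le2$. Put
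\[
 \tau=\tau(\ep)=\max\{\ep,\,4T_1(\ep)/\beta\}\,,
\]
and let $\ep_0$ be so small that $\tau(\ep_0)\le\min\{\frac12,\frac2q-2\}$.

(i) {\it The inner iteration.} Consider a point $x=(\xi,y,z)$ and a radius $\ep\le\ep_0$ with
\begin{equation}\label{st}
 |\xi|\le2\,,\qquad q\ep/8\le z\le\ep/4\,.
\end{equation}
Put $\ell=\ep-z$ and $s=y/\ell$, and suppose that $s$ lies in one of the three intervals above. The vector $a'_0=(0,0,1)$ gives no null step. The trial point $(\xi,y,-\ell)$ has value at least $3\ep/8>z$, so \eqref{Arm} fails. The gradient there is
\[
 b'_0=(m,-\kappa)\qquad\text{with}\qquad m=\beta\big(\ell\chi(s),\varphi'(s)\big)\in\R^2\,,\quad\|m\|\le C\beta\le1\,.
\]
It is accepted, since $\sk{a'_0}{b'_0}<0$. The shortest vector $a'_1$ of the segment $[a'_0,b'_0]$ has length
\[
 \gamma=\frac{\|m\|}{\sqrt{\|m\|^2+(1+\kappa)^2}}\in\big[\tfrac14\|m\|,\|m\|\big]\,.
\]
For $s=2$ we have $m=0$, and a null step follows. For $m\ne0$ the direction of $a'_1$ is
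\[
 h=\big(\sqrt{1-\gamma^2}\,m/\|m\|,\ \gamma\big)\,.
\]
Then $f(x-\si h)=f(x)-\si\gamma$ as long as $\si\gamma\le z$. For small $\beta$, condition \eqref{Arm} therefore holds for all step sizes $\si\le C\ep$ used below.

(ii) {\it Single steps.} Call $(x,\ep)$ a {\it left state} if $s\in\{-2-\tau,-\tau\}$, and a {\it right state} if $s\in[2+\tau,3/q]$. In both cases $\gamma\ge\beta\tau/4\ge T_1(\ep)$, so a descent step is made. Along $x-\si h$ the coordinate $y$ increases from a left state and decreases from a right state. Since $\ell\le\tau$, its speed lies between $\sqrt{(1-\gamma^2)/2}$ and $1$. The quantity $\ell$ changes with speed $\gamma\le C\beta$.

Prescribe a target $s^+\in\{2,2+\tau\}$ for a left state, or $s^+\in\{-2-\tau,-\tau\}$ for a right state. The affine function $\si\mapsto y-s^+\ell$ starts at $(s-s^+)\ell$, whose modulus lies in $[\frac32\ep,C\ep]$. It moves toward zero with a speed in $[\frac12,\frac32]$. So the target is reached by an admissible step size $\si\in[\ep,C\ep]$.

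A step from a right state leaves $\xi$ unchanged. A step from a left state changes $\xi$ by an amount of modulus
\begin{equation}\label{drift}
 \si\sqrt{1-\gamma^2}\,\frac\ell{\sqrt{\ell^2+\tau^2}}\in\Big[\frac{\ep^2}{3\tau},\,C\ep\Big]\,.
\end{equation}
The change is positive for $s=-2-\tau$ and negative for $s=-\tau$. We take $\ep_0$ so small that its modulus is at most $1$.

(iii) {\it The run.} Start with $\xi=0$, $z=\ep_0/4$ and $s=-2-\tau$. From a left state with $z>q\ep/4$ go to $s=2+\tau$ and then back to a left state. Such a {\it round trip} lowers $z$ by at least $\ep T_1(\ep)$ and at most $C\beta\tau\ep$.

From the first left state with $z\le q\ep/4$ go to $s=2$. The ensuing null step gives the radius $\ep'=q\ep$, and with respect to this radius
\[
 (\tfrac14-C\beta)\ep'\le z\le\tfrac14\ep'\,,\qquad s=\frac{2(\ep-z)}{q\ep-z}\in\Big[\frac2q,\frac3q\Big]\,.
\]
This is a right state, from which we go to a left state. For small $\beta$ we still have $z\ge(1+q)\ep'/8$ there, and we repeat the procedure with radius $\ep'$. The bounds on $z$ in \eqref{st} hold throughout.

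At radius $\ep=q^j\ep_0$ the round trips have to lower $z$ by at least $(1-q)\ep/8$. So there are at least $c/\tau(\ep)$ of them. Put $\omega_j=\ep/\tau(\ep)$. The length of the run at this radius is at least $c\,\omega_j$. By \eqref{drift}, the total variation of $\xi$ at this radius is at least $c\,\omega_j^2$.

Each time we enter a left state we may choose either of the two. We choose the one that increases $\xi$ until $\xi\ge1$, then the other one until $\xi\le-1$, and so on. Then $|\xi|\le2$, the run is bounded, and $\si_k\to0$. Since $T_1$ is monotone and $\omega_j=\min\{1,\beta\ep/(4T_1(\ep))\}$, we have for $p=1,2$
\[
 \int_0^1\frac{t^{p-1}}{T_1(t)^p}\,dt=\infty\qquad\Longrightarrow\qquad\sum_j\omega_j^p=\infty\,.
\]
For $p=1$ this proves (2). For $p=2$ it shows that $\xi$ passes between $-1$ and $1$ infinitely often, which proves (1).
\end{pf}

\subsection{A spiral function}

Write points of $\R^4$ as $(p,y)\in\C^2$. For a small $\eta>0$ and $u=v+\ii w$ with real $v,w$ let
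\[
 \Phi(u)=\max\big\{v,\ -v-8\eta|u|,\ |w|-3\eta|u|\big\}\,.
\]
This is a perturbation of the maximum norm, and $\Phi(u)\ge|u|/2$. We let it rotate as $p$ moves around the unit circle:
\begin{gather*}
 U(p)=\frac p{\max\{|p|,\frac12\}}\cdot\frac{1+\ii(|p|-1)^2}{\sqrt{1+(|p|-1)^4}}\,,\\
 F(p,y)=\Phi\big(U(p)y\big)+\max\big\{0,\ \big||p|-1\big|-\sqrt\eta\,\big\}\,.
\end{gather*}
The function $F$ is locally Lipschitz and semialgebraic, $\min F=0$, and $\{F\le\frac14\}$ is compact. For $|p|>\frac12$ we have $U=e^{\ii\theta}$ with the locally defined angle $\theta(p)=\arg p+\arctan\big((|p|-1)^2\big)$.

We apply the algorithm of Theorem~\ref{TC} to $F$ with $\ep_0=\eta^2$ and $T_1(t)=4\eta^2t$. Call a pair $(x,\ep)$ with $x=(p,y)$ {\it trapped} if $u=v+\ii w=U(p)y$ satisfies
\begin{equation}\label{trap}
 0<\ep\le\eta^2\,,\qquad\big||p|-1\big|\le\eta^{3/4}\,,\qquad\frac13\le\frac wv\le\frac23\,,\qquad\eta\ep\le v\le\frac{4\eta\ep}q\,.
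\end{equation}
Then $F(x)=v$, and both $v$ and $w$ are of exact order $\eta\ep$. The symbols $O$ and $o$ refer to $\eta\to0$ with $q$ fixed, uniformly over all trapped pairs. Put
\begin{equation}\label{gth}
 g=\nabla\theta(p)=\frac{\ii p}{|p|^2}+\frac{2(|p|-1)}{1+(|p|-1)^4}\,\frac p{|p|}=\ii p+o(1)\,.
\end{equation}
While working at $x$ we multiply the second component of all points and vectors by the fixed number $U(p)$. This is an isometry, and it turns $x$ into $(p,u)$.

\begin{lem}\label{inner}
Let $\eta$ be small and let $(x,\ep)$ be trapped. Then the inner iteration does not stop for $j=0,1$. The vector $a'_2$ has length $4\eta w(1+o(1))$, and its direction $h=(e,H)$ satisfies
\[
 e=\frac g{|g|}+O(\eta)\,,\qquad H=-\sk ge\,(\ii u+\eta Ru)+O(\eta^2w)\,,
\]
where $Ru=-4w+\ii(3v-8w)$.
\end{lem}

\begin{pf}{}
The last term of $F$ vanishes near the $\ep$-ball around $x$. Consider a point $(p',Y')$ of this ball and put $\alpha=\theta(p')-\theta(p)$ and $u'=e^{\ii\alpha}Y'$. If $\Phi$ is smooth at $u'$, then
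\[
 \nabla F=\big(\sk{\nabla\Phi(u')}{\ii u'}\,\nabla\theta(p'),\ e^{-\ii\alpha}\nabla\Phi(u')\big)\,.
\]
For $\operatorname{Im}u'>0$ the scalar product equals $-\operatorname{Im}u'$, $\operatorname{Im}u'$ and $\operatorname{Re}u'$ on the three pieces of $\Phi$, respectively. In particular
\[
 a'_0=(-wg,\,1)\,,
\]
which gives no null step.

(i) At the first trial point we have $p'=p+O(\ep w)$ and $u'=u-\ep+O(\ep^2w)$. Only the second piece of $\Phi$ is active, and the value is $\ep(1+O(\eta))>F(x)$. So \eqref{Arm} fails. With $\nu=8\eta w/\ep$, which is of exact order $\eta^2$, the gradient there is
\[
 b'_0=\big(wg+O(\eta^2w),\ -1+8\eta-\ii\nu+O(\eta^3)\big)\,.
\]
It is accepted because $\sk{a'_0}{b'_0}<0$.

The shortest vector $a'_1$ of $[a'_0,b'_0]$ has weights $\frac12+O(\eta)$. So its first component is $O(\eta w)$, and its second component has imaginary part $-\frac\nu2(1+O(\eta))$. Orthogonality to $a'_0-b'_0$ shows that the real part is $\frac{\nu^2}4(1+O(\eta))$. Therefore
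\begin{equation}\label{a1}
 \|a'_1\|=\tfrac\nu2(1+O(\eta))>T_1(\ep)\,,\qquad
 \frac{a'_1}{\|a'_1\|}=\big(O(\ep),\ \tfrac\nu2-\ii+O(\eta^3)\big)\,.
\end{equation}

(ii) At the second trial point we thus have $p'=p+O(\ep^2)$ and
\[
 u'=v-4\eta w+\ii(w+\ep)+O(\eta^2w)\,.
\]
Only the third piece is active. The value is again $\ep(1+O(\eta))$, so \eqref{Arm} fails. The gradient is
\[
 b'_1=\Big((v-4\eta w)g+O(\eta^2w),\ -\frac{3\eta v}\ep+\ii(1-3\eta)+O(\eta^3)\Big)\,,
\]
and it is accepted because $\sk{a'_1}{b'_1}<0$.

(iii) The affine plane through $a'_0,b'_0,b'_1$ contains $B'_1$. It is a graph over the second component,
\[
 \{(P,Y)\mid P=A_0+A_1\operatorname{Re}Y+A_2\operatorname{Im}Y\}\,.
\]
Inserting the three points gives, up to errors $O(\eta^2w)$,
\[
 A_0+A_1=-wg\,,\qquad A_0-(1-8\eta)A_1=wg\,,\qquad A_0+(1-3\eta)A_2=(v-4\eta w)g\,.
\]
Hence, with errors of the same order,
\[
 A_0=4\eta wg\,,\qquad A_1=-(1+4\eta)wg\,,\qquad A_2=(v+3\eta v-8\eta w)g\,.
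\]
The shortest vector $a=(P,Y)$ of the plane is orthogonal to $(A_1,1)$ and $(A_2,\ii)$. Thus
\[
 Y=-\sk{A_1}P-\ii\sk{A_2}P\,,\qquad P=A_0+O(w^2|P|)=4\eta wg+O(\eta^2w)\,.
\]
So $a$ has the asserted length and direction. Moreover $Y=O(\eta w^2)=O(\eta^7)$.

It remains to show $a\in\conv\{a'_0,a'_1,b'_1\}$, since these three vectors belong to $B'_1$. Consider the triangle formed by their second components. By \eqref{a1} and \eqref{trap}, the side belonging to $a'_1$ and $b'_1$ is nearly vertical and meets the real axis at
\[
 \|a'_1\|\Big(\frac\eta\ep(4w-3v)+O(\eta^3)\Big)\le-c\eta^4\,.
\]
The opposite vertex is $1$, and the other two sides have distance at least $c\eta^2$ from zero. So the triangle contains a disc of radius $c\eta^4$ around zero, and therefore it contains $Y$. Hence $a'_2=a$.
\end{pf}

\begin{pf}{ of Theorem~\ref{TC}}
We first treat $F$ with the parameters above and with $\eta$ small in terms of $q$ and $\delta$. Let $(x,\ep)$ be trapped and let $h=(e,H)$ be as in Lemma~\ref{inner}.

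(i) {\it Admissible steps are short.} Let $\si>0$ satisfy either $\si=\ep$ or $F(x-\si h)\le F(x)$. In the second case the last term of $F$ forces $|p-\si e|\le1+2\sqrt\eta$. Since $e=\ii p+o(1)$, we have $\si=o(1)$ in both cases. Put $t=\si\sk ge=\si(1+o(1))$.

For $|p|=1$ the second derivative of $\theta$ at $p$ in direction $\ii p$ vanishes. Hence $\theta(p-\si e)-\theta(p)=-t+o(t^2)$. By Lemma~\ref{inner}, the argument of $\Phi$ at $x-\si h$ is
\begin{equation}\label{up}
\begin{split}
 u^+&=e^{-\ii t+o(t^2)}\big((1+\ii t)u+t\eta Ru+O(t\eta^2w)\big)\\
 &=\big(1+\tfrac12t^2\big)u+t\eta Ru+o\big((t^2+t\eta)w\big)\,.
\end{split}
\end{equation}
Write $u^+=v^++\ii w^+$. Since $u^+=u+o(w)$, the first piece of $\Phi$ is active, and
\begin{equation}\label{vp}
 F(x-\si h)\ge v^+=v+\tfrac12t^2v-4t\eta w+o\big((t^2+t\eta)w\big)\,.
\end{equation}
For $\si=\ep\le\eta^2$ equality holds, and the decrease is $\ep\|a'_2\|(1+o(1))$. So \eqref{Arm} is satisfied, and the inner iteration ends at $j=2$. Furthermore \eqref{vp} shows that every admissible step has $t=O(\eta)$.

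(ii) {\it Null steps preserve \eqref{trap}.} A null step requires $w\le(1+o(1))\eta\ep$, and hence $v\le4\eta\ep$. So $(x,q\ep)$ is trapped. Since $v>0$, only finitely many null steps can occur at $x$.

(iii) {\it Descent steps preserve \eqref{trap}.} A descent step requires $w\ge(1-o(1))\eta\ep$, and hence $v\ge1.4\,\eta\ep$. Since $v(1-o(1))\le v^+\le v$, the bounds on $v$ persist. For $\zeta=w/v$, formula \eqref{up} with $t=O(\eta)$ gives
\[
 \zeta^+=\zeta+t\eta\big((1-2\zeta)(3-2\zeta)+o(1)\big)\,.
\]
The increment is $O(\eta^2)$. It is positive on $[\frac13,\frac25]$ and negative on $[\frac35,\frac23]$. So $\zeta^+\in[\frac13,\frac23]$. Finally, \eqref{gth} and Lemma~\ref{inner} give
\[
 |p-\si e|-1=\big(1-(2+o(1))\si\big)(|p|-1)+O(\si\eta)\,.
\]
The modulus of this is at most $(1-\si)\eta^{3/4}+O(\si\eta)\le\eta^{3/4}$.

(iv) {\it The run winds.} The points $x_0$ for which $(x_0,\eta^2)$ is trapped form a set with nonempty interior. By (i)--(iii), each of them produces a run that stays trapped, however the admissible step sizes are chosen. As after \eqref{abs} we have $\ep_k\to0$, and so $F(x_k)=v_k\to0$ by \eqref{trap}.

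On the other hand \eqref{vp} gives $v_{k+1}\ge(1-3\eta t_k)v_k$, with $t_k=O(\eta)$. Therefore $\sum t_k=\infty$. In step $k$ the argument of $p$ decreases by $t_k(1+o(1))$. Thus $p_k$ winds infinitely often around the annulus in \eqref{trap}.

(v) {\it Scaling.} For the given $\mu$ and $\ep_0$ put
\[
 \kappa=\frac{\ep_0}{\eta^2}\,,\qquad f(x)=\frac{\mu\kappa^2}{4\eta^2}\,F\Big(\frac x\kappa\Big)\,.
\]
Multiply all points, radii and step sizes by $\kappa$. Gradients are then multiplied by $\mu\kappa/(4\eta^2)$. The null step test becomes the one with $T_1(t)=\mu t$, and all other tests are unchanged. So the runs for $f$ are exactly the scaled runs for $F$.
\end{pf}

\subsection{Summary}

For the Euclidean norm, \eqref{I} is the exact condition on $T_1$ under which the theorem of \cite{MS} on accumulation points improves to convergence of all bounded runs on all locally Lipschitz semialgebraic functions. The linear tolerance violates it, and no line search repairs this. Any tolerance $T_1(t)=\mu t^p$ with $0<p<1$ restores convergence. We have not treated the variant of \cite{MS} in which the norm changes during the run, and we do not claim that the dimensions of the two counterexamples are minimal.

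\end{document}
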